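# Sparse QAP-Polytopes with Few Objects: Injectivity Can Cost a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the quadratic assignment problem (QAP) with a fixed flow graph of treewidth $w\ge 1$ and a growing number $n$ of locations. How much of the size of an exact linear programming model is due to the requirement that no two objects share a location? Without this requirement, the smallest extended formulations have $\Theta(n^{w+1})$ inequalities. Color coding enforces it at the cost of a factor $O(\log n)$. We prove that for every $w$ there are flow graphs for which no formulation avoids this factor. For forests and for $w$-trees we obtain a complete classification: the extension complexity is $\Theta(n^{w+1}\log n)$, except for unions of stars and for $w$-trees with a node cover of size $w$, where it is $\Theta(n^{w+1})$. It also follows that, for fixed $\ell\ge5$, the polytope of the $s$-$t$-paths with $\ell$ edges in the complete graph on $n$ nodes has extension complexity $\Theta(n^2\log n)$. The lower bound combines the box inequalities of the QAP with the theorem of Danzer and Grünbaum on antipodal sets.

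## 1 Introduction

Suppose that $m$ objects are to be placed on $n\ge m$ locations, and that only certain pairs of objects interact. These pairs are the edges of the *flow graph* $H$. The *quadratic assignment problem* asks for an injective map $\varphi$ from the objects to the locations that minimizes

$$\sum_{\{i,k\}\in E(H)} q_{\{(i,\varphi(i)),(k,\varphi(k))\}}+\sum_{i=1}^m c_{(i,\varphi(i))}.$$

Kaibel (1997) investigated the associated polytopes for $m<n$ and complete flow graphs. He proposed to project out also the variables of non-interacting pairs, in order to arrive at much smaller models. We ask how small an exact model can become, and how much of its size is caused by injectivity, which takes only $n$ inequalities in the integer program.

We measure size by the *extension complexity* $\operatorname{xc}(P)$, the least number of inequalities describing a polyhedron that has $P$ as an affine image. Throughout, $H$ is fixed and has treewidth $w\ge1$, while $n$ tends to infinity. All implied constants may depend on $H$.

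If $\varphi$ need not be injective, a tree decomposition yields a formulation of size $O(n^{w+1})$ (see Kolman and Koutecký, 2015). Injectivity can be imposed by the color coding method of Alon, Yuster, and Zwick (1995), which multiplies the size by $O(\log n)$. Kaibel, Pashkovich, and Theis (2012) brought this method to extended formulations. They obtained, for instance, size $2^{O(\ell)}n^2\log n$ for the matchings with $\ell$ edges. The method itself needs $\Omega(\log n)$ colorings, since any two locations must be separated by one of them. But this says nothing about other formulations, and we will see that for matchings of fixed size the logarithm can be removed.

The lower bounds that we know of do not address this factor. Aurora and Tiwary (2020) proved bounds $2^{\Omega(n)}$ for $m=n$. Aboulker, Fiorini, Huynh, Macchia, and Seif (2018) and Faenza, Muñoz, and Pokutta (2018) studied the dependence on the treewidth for problems with binary variables. Closest to our setting is the work of Komarath, Pandey, and Rahul (2020). They showed that the homomorphism polynomial of a fixed graph has monotone circuit complexity $\Theta(n^{w+1})$. That result does not involve injectivity, and it does not bound the sizes of linear programs.

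In this paper, we show that the logarithm is necessary for arbitrary linear formulations, already if $H$ is a path on four objects. Section 2 introduces the polytopes and the tools. Section 3 gives the upper bounds, including a condition under which the logarithm disappears. In Section 4 we show that the exponent $w+1$ is the right one for every flow graph. The main result is proved in Section 5: a flow graph of treewidth $w$ requires size $\Omega(n^{w+1}\log n)$ whenever it has a certain graph on $w+3$ nodes as a minor. Section 6 derives the classification for forests and $w$-trees and the results on paths and matchings. Section 7 names the cases that remain open.

## 2 Sparse QAP-Polytopes

Let $\mathcal M:=\{1,\dots,m\}$ be the node set of $H$, and let $\mathcal N:=\{1,\dots,n\}$. We write $[A]\in\{0,1\}$ for the truth value of a statement $A$. A map $\varphi:\mathcal M\to\mathcal N$ is encoded by

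$$x^\varphi_{(i,j)}:=[\varphi(i)=j],\qquad y^\varphi_{\{(i,j),(k,l)\}}:=x^\varphi_{(i,j)}\,x^\varphi_{(k,l)}\quad(\{i,k\}\in E(H),\ j,l\in\mathcal N).$$

For a set $\Phi$ of maps, let $P_H(\Phi):=\operatorname{conv}\{(x^\varphi,y^\varphi):\varphi\in\Phi\}$. Taking all maps gives the polytope $\mathcal{MAP}_{H,n}$, and taking the injective ones gives $\mathcal{QAP}_{H,n}$. The *symmetric* polytope $\mathcal{SQAP}_{H,n}$ is the image of $\mathcal{QAP}_{H,n}$ under $(x,y)\mapsto(x,z)$, where

$$z_{\langle i,j,k,l\rangle}:=y_{\{(i,j),(k,l)\}}+y_{\{(i,l),(k,j)\}}\qquad(j\ne l).$$

For complete $H$ this is the polytope $\mathcal{SQAP}_{m,n}$ of Kaibel (1997).

Passing to a face or to an affine image does not increase the extension complexity. In particular, $\operatorname{xc}(\mathcal{SQAP}_{H,n})\le\operatorname{xc}(\mathcal{QAP}_{H,n})$. We use three further standard facts.

**(F1)** (Balas, 1979.) For polytopes $P_1,\dots,P_s$ we have $\operatorname{xc}(\operatorname{conv}\bigcup_t P_t)\le\sum_t(\operatorname{xc}(P_t)+1)$.

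**(F2)** (Yannakakis, 1991.) Let $P$ be a polytope of positive dimension with $\operatorname{xc}(P)=r$. Then there are nonnegative functions $g_1,\dots,g_r$ on its vertices such that every affine function that is nonnegative on $P$ agrees on the vertices with a nonnegative combination of $g_1,\dots,g_r$.

**(F3)** (See Kolman and Koutecký, 2015.) Let a tree decomposition on $\mathcal M$ and finite sets $D_i$ be given. For $\varphi\in\prod_iD_i$ define $u^\varphi_{B,\pi}:=[\varphi|_B=\pi]$, where $B$ is a bag and $\pi\in\prod_{i\in B}D_i$. Then the convex hull of all $u^\varphi$ is described by $u\ge0$ and linear equations. The equations say that each bag carries a probability distribution, and that the distributions of adjacent bags agree on their intersection.

For the lower bounds we confine each object to a zone of locations. A *zone system of size $N$* for a graph $G$ consists of sets $L_v$ ($v\in V(G)$) of cardinality $N$ such that any two of them are equal or disjoint, and adjacent nodes have disjoint zones. Its *assignments* are the injective maps $\psi$ with $\psi(v)\in L_v$ for all $v$.

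**Lemma 1.** *Let $G$ be a minor of $H$, and let $\Psi$ be the set of assignments of a zone system of size $N=\lfloor n/m\rfloor$ for $G$. Then $\operatorname{xc}(P_G(\Psi))\le\operatorname{xc}(\mathcal{SQAP}_{H,n})$.*

*Proof.* For each $v\in V(G)$, choose a rooted spanning tree of its branch set in $H$. The root receives the zone $L_v$, and every other object of the branch set receives a private copy of $L_v$. Objects outside all branch sets receive private zones of size $N$. At most $mN\le n$ locations are used.

Consider the face of $\mathcal{SQAP}_{H,n}$ on which the following variables vanish:

- all $x_{(i,j)}$ with $j$ outside the zone of $i$;
- for each tree edge $\{i,k\}$, all $z_{\langle i,j,k,l\rangle}$ for which $j$ and $l$ lie in the zones of $i$ and $k$ and represent different elements of $L_v$.

The vertices of this face place all objects of a branch set on copies of one element, and the placements of the roots are exactly the members of $\Psi$. If an edge $\{i,k\}$ of $H$ represents an edge of $G$, then $i$ and $k$ have disjoint zones. Hence, on the face, its $z$-variables equal the corresponding $y$-variables of $G$. So $P_G(\Psi)$ is a projection of the face. □

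## 3 Extensions from Colorings

We need color coding in a form that separates classes of locations.

**Lemma 2.** *In the setting of* (F3)*, let $s$ be the number of coordinates of $u$, and let $\kappa_i:D_i\to C$ be maps into a set $C$ with $|C|\ge m$. Consider those $\varphi$ for which the elements $\kappa_i(\varphi(i))$, $i\in\mathcal M$, are pairwise distinct. The convex hull of their vectors $u^\varphi$ has extension complexity $O(s\log|C|)$.*

*Proof.* For distinct $c_1,\dots,c_m\in C$, a uniformly random coloring $\chi:C\to\mathcal M$ satisfies $\chi(c_i)=i$ for all $i$ with probability $m^{-m}$. By the union bound, some list of $\lfloor m^{m+1}\ln|C|\rfloor+1$ colorings contains such a $\chi$ for every choice of $c_1,\dots,c_m$. For each $\chi$ in the list, apply (F3) to the sets $\{j\in D_i:\chi(\kappa_i(j))=i\}$. Then apply (F1). □

For a stable set $I$ of $H$, let $H_I$ be the graph obtained by making the neighborhood $\operatorname{nb}(i)$ of each $i\in I$ a clique and deleting $I$.

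**Theorem 3.** *Let $H$ have treewidth $w\ge1$.*

*(i) $\operatorname{xc}(\mathcal{MAP}_{H,n})=O(n^{w+1})$ and $\operatorname{xc}(\mathcal{QAP}_{H,n})=O(n^{w+1}\log n)$.*

*(ii) If $H_I$ has treewidth at most $w-1$ for some stable set $I$, then $\operatorname{xc}(\mathcal{QAP}_{H,n})=O(n^{w+1})$.*

*Proof.* Part (i) is the known construction. It follows from (F3) and from Lemma 2 with $D_i=C=\mathcal N$ and identity maps.

For (ii) we apply color coding to a coarser model, so that all colorings can share the expensive variables. Let $C$ have $\lceil\sqrt n\,\rceil$ elements. A random map $\kappa:\mathcal N\to C$ fails to be injective on a given $m$-set with probability at most $m^2/\sqrt n$. For large $n$ we have $n^m(m^2/\sqrt n)^{2m+1}<1$. Hence there are $2m+1$ maps such that every $m$-set is mapped injectively by one of them. By (F1), it suffices to fix $\kappa$ and to treat the set $\Phi$ of all $\varphi$ for which $\kappa\circ\varphi$ is injective.

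Take a tree decomposition of $H_I$ with bags of size at most $w$. For $i\in I$, the clique $\operatorname{nb}(i)$ lies in some bag, to which we attach the new bag $B_i:=\operatorname{nb}(i)\cup\{i\}$. Apply Lemma 2 with $D_i=\mathcal N$, $\kappa_i=\kappa$ for $i\notin I$, and with $D_i=\kappa(\mathcal N)$, $\kappa_i=\mathrm{id}$ for $i\in I$. Thus an object in $I$ only chooses a class of locations. The resulting polytope $P'$ has extension complexity $O(n^{w+1/2}\log n)$.

For $i\in I$, $\pi:\operatorname{nb}(i)\to\mathcal N$, and $j\in\mathcal N$, add a variable $v_{i,\pi,j}\ge0$, subject to

$$\sum_{j\in\kappa^{-1}(c)}v_{i,\pi,j}=u_{B_i,(\pi,c)}\qquad(c\in\kappa(\mathcal N)).\tag{1}$$

These are $O(n^{w+1})$ further inequalities. Every $\varphi\in\Phi$ yields a solution $(u,v)$ with $v_{i,\pi,j}=[\varphi|_{\operatorname{nb}(i)}=\pi,\ \varphi(i)=j]$, and $(x^\varphi,y^\varphi)$ is a linear function of this solution.

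Conversely, let $u\in P'$ and $v\ge0$ satisfy (1). Write $u$ as the expectation of a random vertex of $P'$. For each $i\in I$, if that vertex chooses $(\pi,c)$ on $B_i$, place $i$ on $j\in\kappa^{-1}(c)$ with probability $v_{i,\pi,j}/u_{B_i,(\pi,c)}$. The objects lie in distinct classes, so we obtain a random member of $\Phi$. Its solution has expectation $(u,v)$. Therefore the system is an extended formulation of $P_H(\Phi)$. □

## 4 The Exponent

Before turning to the logarithm, we determine the size of the model without injectivity.

**Theorem 4.** *Let $H$ have treewidth $w\ge 1$. Then $\operatorname{xc}(\mathcal{MAP}_{H,n})=\Theta(n^{w+1})$ and $\operatorname{xc}(\mathcal{SQAP}_{H,n})=\Omega(n^{w+1})$.*

A *bramble* is a family of connected node sets any two of which intersect or are joined by an edge. By Seymour and Thomas (1993), $H$ has a bramble $\mathcal B$ such that every set of at most $w$ nodes is disjoint from some member of $\mathcal B$.

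Brambles were used against local consistency methods by Atserias, Bulatov, and Dalmau (2007). Our passage from a small instance to arbitrary formulations follows the pattern of the lifting theorems (Chan, Lee, Raghavendra, and Steurer, 2016). For the use of sunflowers in such arguments see Lovett, Meka, Mertz, Pitassi, and Zhang (2022).

*Proof.* Let $\Psi$ be the set of assignments of a system of pairwise disjoint zones of size $N=\lfloor n/m\rfloor\ge2$ for $H$. Then $P_H(\Psi)$ is a face of $\mathcal{MAP}_{H,n}$. By Lemma 1 and Theorem 3 it suffices to show $r:=\operatorname{xc}(P_H(\Psi))=\Omega(N^{w+1})$.

Let $\Sigma:=\mathcal B\cup\{*\}$. A *conflict* of a labeling $\lambda:\mathcal M\to\Sigma$ is one of the following:

- an object $i$ with $\lambda(i)=B\in\mathcal B$ and $i\notin B$;
- an ordered pair $(i,k)$ of adjacent objects with $\lambda(i)=B\in\mathcal B$ and $\lambda(k)\ne B$, where $k\in B$ or $\lambda(k)\ne*$.

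If there is no conflict, a label $B$ that occurs occupies exactly the set $B$, because $B$ is connected. Two different labels from $\mathcal B$ cannot occur, because their sets would be disjoint and thus joined by an edge. So the conflict-free labelings are the *blank* labeling $\lambda\equiv*$ and the labelings $\lambda^B$ with value $B$ on $B$ and $*$ elsewhere.

Choose $i_B\in B$ for every $B\in\mathcal B$, and put

$$f(\lambda):=1-\sum_{B\in\mathcal B}[\lambda(i_B)=B]+m\cdot(\text{number of conflicts of }\lambda).$$

The sum over $\mathcal B$ is at most $m$. Hence $f\ge0$, with $f=1$ at the blank labeling and $f(\lambda^B)=0$. Every term of $f$ depends on one object or on one edge of $H$. So for each map $\theta$ from the locations to $\Sigma$, the function $\psi\mapsto f(\theta\circ\psi)$ is affine in $(x^\psi,y^\psi)$ and nonnegative.

Let $\Psi_1,\dots,\Psi_r$ be the supports of the functions from (F2). Call $\psi$ *blank* if $\theta\circ\psi$ is blank. Call $\Psi_t$ *usable* if $f(\theta\circ\psi)>0$ for all $\psi\in\Psi_t$. By (F2), every blank $\psi$ lies in a usable set. Choosing $\theta$ uniformly at random and writing $\delta:=|\Sigma|^{-m}$, we get

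$$\delta N^m\le\sum_{t=1}^r\ \sum_{\psi\in\Psi_t}\Pr(\psi\text{ is blank and }\Psi_t\text{ is usable}).\tag{2}$$

Fix $t$, and identify each assignment with its image. A *sunflower with kernel $Y$* is a subfamily of $\Psi_t$ whose members contain $Y$ and are pairwise disjoint outside $Y$. For $\psi\in\Psi_t$, let $p(\psi)$ be the largest size of a sunflower with a kernel $Y\subseteq\psi$, $|Y|\le w$.

Given such a sunflower, choose $B\in\mathcal B$ avoiding the objects placed on $Y$. If $\psi$ is blank, then $\theta\equiv*$ on $Y$. Conditioned on the latter event, the members of the sunflower receive the labeling $\lambda^B$ independently, each with probability at least $\delta$. If one of them does, $\Psi_t$ is not usable. So the probability in (2) is at most $(1-\delta)^{p(\psi)}$.

It remains to count the $\psi\in\Psi_t$ with $p(\psi)\le p$. For every $Y$ with $|Y|\le w$, fix an inclusionwise maximal sunflower with kernel $Y$. If $Y\subseteq\psi$, it has at most $p$ members. By maximality and $w<m$, one of them meets $\psi\setminus Y$. Thus $Y$ can be enlarged within $\psi$ by one of at most $mp$ locations that depend only on $Y$.

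Starting from $Y=\emptyset$ and taking $w+1$ such steps, we find at most $(mp)^{w+1}$ sets of size $w+1$, one of which lies in $\psi$. Hence there are at most $(mp)^{w+1}N^{m-w-1}$ such $\psi$. Now (2) gives

$$\delta N^m\le r\,N^{m-w-1}\sum_{p\ge1}(mp)^{w+1}(1-\delta)^p,$$

and the series converges to a constant depending only on $H$. □

## 5 A Class of Inequalities That Forces the Logarithm

For $w\ge1$, let $\Gamma_w$ be the following graph. It consists of a clique $Z$ of size $w$, two nonadjacent nodes $b$ and $d$ that are joined to all of $Z$, and a node $a$ that is joined only to $b$. Its treewidth is $w$, and $\Gamma_1$ is the path on four nodes.

We use a zone system of size $N\ge2$ in which $L_a=L_d=:L$ and all other pairs of zones are disjoint. Let $P_{w,N}$ be the polytope of its assignments. Here injectivity amounts to the single condition $\psi(a)\ne\psi(d)$.

**Theorem 5.** *Let $w\ge1$.*

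*(i) For all $N\ge2$,*
$$\operatorname{xc}(P_{w,N})\ \ge\ 2^{-w-2}\,N^{w+1}(\log_2N-1).$$

*(ii) If $H$ has treewidth $w$ and has $\Gamma_w$ as a minor, then both $\mathcal{QAP}_{H,n}$ and $\mathcal{SQAP}_{H,n}$ have extension complexity $\Theta(n^{w+1}\log n)$.*

We first describe the inequalities that are responsible. Let $U:=\bigcup_{v\in Z}L_v$. We write an assignment as $\psi=(X,j_b,j_a,j_d)$, where $X=\psi(Z)$ is a transversal of the zones in $U$, and $j_v=\psi(v)$. For $T\subseteq U$, $l_b\in L_b$, and $l\in L$, put

$$Q:=T\cup\{l_b,l\},\qquad \xi_v:=[\psi(v)\in Q],\qquad \sigma:=\sum_{v\in Z\cup\{b,d\}}\xi_v,$$

and define

$$F_{T,l_b,l}(\psi):=\tfrac12(\sigma-1)(\sigma-2)+\xi_b\,(1-\xi_a-\xi_d).\tag{3}$$

The first summand is nonnegative because $\sigma$ is an integer. It is the slack of the 1-box inequality of Jünger and Kaibel (2001) for the box $(Z\cup\{b,d\})\times Q$ with $\beta=2$, the type used in the computations of Kaibel (1997). The second summand is nonnegative because $a$ and $d$ cannot both occupy $l$.

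The first summand equals $1-\sigma+\sum\xi_v\xi_{v'}$, where the sum runs over all pairs from $Z\cup\{b,d\}$. The only non-edge among these pairs is $\{b,d\}$, and the second summand cancels its product $\xi_b\xi_d$. Hence (3) is an affine function of $(x^\psi,y^\psi)$, and $F_{T,l_b,l}\ge0$ is valid for $P_{w,N}$. We need three of its values:

$$F_{T,l_b,l}(\psi)=0\qquad\text{if }|T\cap X|=1,\ j_b\ne l_b,\tag{4}$$

$$F_{T,l_b,l}(\psi)=1-[j_d=l]\qquad\text{if }T\cap X=\emptyset,\ j_b\ne l_b,\tag{5}$$

$$F_{T,l_b,l}(\psi)=1-[j_d=l]-[j_a=l]\qquad\text{if }T\cap X=\emptyset,\ j_b=l_b.\tag{6}$$

The logarithm comes from the following matrix form of the theorem of Danzer and Grünbaum (1962). We include their volume argument.

**Lemma 6.** *Let $|L|=N\ge2$. Let $\Lambda$ be a matrix with entries in $[0,1]$, whose rows are indexed by the ordered pairs $(j,j')$ of distinct elements of $L$ and whose columns are indexed by $L$. If $\Lambda_{(j,j'),j}=1$ and $\Lambda_{(j,j'),j'}=0$ in every row, then $\operatorname{rank}\Lambda\ge\log_2N$.*

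*Proof.* Let $K$ be the convex hull of the columns $\Lambda_j$. Its dimension $\rho$ is at most $\operatorname{rank}\Lambda$. Each set $K_j:=\frac12(K+\Lambda_j)$ lies in $K$ and has $2^{-\rho}$ times its $\rho$-dimensional volume. The coordinate $(j,j')$ is at least $\frac12$ on $K_j$, at most $\frac12$ on $K_{j'}$, and not constant on $K$. So $K_j\cap K_{j'}$ has volume zero, and $N2^{-\rho}\le1$. □

The second ingredient is established in the proof of Theorem 1 of Kaibel and Weltge (2015).

**Lemma 7.** *Let $\mathcal R$ be a set of pairs $(T,X)$ of disjoint subsets of a finite set $U$. If $|T\cap X'|\ne1$ for all $(T,X),(T',X')\in\mathcal R$, then $|\mathcal R|\le2^{|U|}$.*

*Proof of Theorem 5.* Part (ii) follows from (i), Lemma 1, and Theorem 3 (i). For (i), let $r:=\operatorname{xc}(P_{w,N})$. By (F2) there are nonnegative functions $g_t$ and $h_t$ with

$$F_{T,l_b,l}(X,j_b,j_a,j_d)=\sum_{t=1}^r g_t(X,j_b,j_a,j_d)\,h_t(T,l_b,l).\tag{7}$$

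Let $\mathcal D$ be the set of pairs $(T,X)$, where $X$ is a transversal and $T\subseteq U\setminus X$. Thus $|\mathcal D|=N^w2^{|U|-w}$. For $(T,X)\in\mathcal D$, let $J(T,X)$ be the set of those $t$ whose term in (7) is positive for some choice of $j_b,j_a,j_d,l_b,l$ with $j_b\ne l_b$. We show that these sets are large and overlap little.

*Step 1: Every $J(T,X)$ has at least $N(\log_2N-1)$ elements.*

Fix $(T,X)\in\mathcal D$. We consider matrices with rows $(j_b,j_a,j_d)$ and columns $(l_b,l)$, divided into $N\times N$ blocks according to $(j_b,l_b)$. Let $R$ be the sum of the terms of (7) with $t\in J(T,X)$, so that $\operatorname{rank}R\le|J(T,X)|$. Let $R_0$ be the matrix with entries $1-[j_d=l]$. Its rows depend only on $j_d$, so $\operatorname{rank}R_0\le N$.

Outside the diagonal blocks, all terms omitted from $R$ vanish by the definition of $J(T,X)$. By (5) we have $R=R_0$ there. Hence $R_0-R$ is block diagonal.

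Inside a diagonal block, all terms of (7) are nonnegative, so (6) gives $0\le R\le1-[j_d=l]-[j_a=l]$. Therefore each diagonal block $\Lambda$ of $R_0-R$ satisfies

$$[j_a=l]\ \le\ \Lambda_{(j_a,j_d),l}\ \le\ 1-[j_d=l].$$

These are the hypotheses of Lemma 6. Since there are $N$ diagonal blocks,

$$N\log_2N\le\operatorname{rank}(R_0-R)\le N+|J(T,X)|.$$

*Step 2: Every $t$ lies in $J(T,X)$ for at most $4\cdot2^{|U|}$ pairs $(T,X)\in\mathcal D$.*

Fix $t$. For $W\subseteq L_b$, let $\mathcal R_W$ consist of the pairs $(T,X)\in\mathcal D$ such that

- $g_t(X,j_b,j_a,j_d)>0$ for some $j_b\in W$ and some $j_a\ne j_d$, and
- $h_t(T,l_b,l)>0$ for some $l_b\in L_b\setminus W$ and some $l$.

Let $(T,X),(T',X')\in\mathcal R_W$. Combining the witnesses for $T$ and for $X'$ gives a positive value of (7) with $j_b\ne l_b$. By (4), we have $|T\cap X'|\ne1$. So Lemma 7 yields $|\mathcal R_W|\le2^{|U|}$.

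Now choose $W$ uniformly at random. If $t\in J(T,X)$ is witnessed by $j_b\ne l_b$, then with probability $\frac14$ we have $j_b\in W$ and $l_b\notin W$, and hence $(T,X)\in\mathcal R_W$. Taking the expectation of $|\mathcal R_W|$ proves the claim.

Together, the two steps give

$$N^w2^{|U|-w}\cdot N(\log_2N-1)\le\sum_{(T,X)\in\mathcal D}|J(T,X)|\le4r\,2^{|U|},$$

which is the assertion. □

## 6 Forests, $w$-Trees, and Paths

A *$w$-tree* arises from a clique of size $w+1$ by repeatedly adding a node and joining it to a clique of size $w$. These are the edge-maximal graphs of treewidth $w$. We call a $w$-tree a *book* if it consists of a clique $Z$ of size $w$ and further nodes whose neighborhood is exactly $Z$. As all degrees in a $w$-tree are at least $w$, this is equivalent to having a node cover of size $w$.

**Theorem 8.** *The following holds for both $\mathcal{QAP}_{H,n}$ and $\mathcal{SQAP}_{H,n}$.*

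*(i) Let $H$ be a forest with at least one edge. The extension complexity is $\Theta(n^2)$ if every component of $H$ is a star or a single node, and $\Theta(n^2\log n)$ otherwise.*

*(ii) Let $H$ be a $w$-tree with $w\ge1$. The extension complexity is $\Theta(n^{w+1})$ if $H$ is a book, and $\Theta(n^{w+1}\log n)$ otherwise.*

*Proof.* (i) In the first case, choose a center in each component and let $I$ consist of all other nodes. Then $H_I$ has no edges, and Theorems 3 (ii) and 4 apply. Every other forest contains $\Gamma_1$, and Theorem 5 applies.

(ii) For a book take $I=\mathcal M\setminus Z$. Then $H_I$ is a clique of size $w$, and Theorems 3 (ii) and 4 apply.

If $H$ is not a book, let $a$ be the first node in its construction whose addition destroys the book property. All $w$-trees with $w+1$ or $w+2$ nodes are books. So the preceding graph is a book with a clique $Z$ and at least two further nodes. Since $a$ is not attached to the clique $Z$ itself, it is adjacent to one of these further nodes, say $b$. Taking another one as $d$, we find $\Gamma_w$ as a subgraph, and Theorem 5 applies. □

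Complete graphs are books. Thus $\operatorname{xc}(\mathcal{SQAP}_{m,n})=\Theta(n^m)$ for fixed $m\ge2$, which is also the order of the number of vertices.

Our results carry over to two classical families of polytopes. In the complete graph on $n$ nodes, let $\mathcal{PATH}_{\ell,n}$ be the convex hull of the incidence vectors of the simple $s$-$t$-paths with exactly $\ell$ edges. Let $\mathcal{MATCH}_{\ell,n}$ be the corresponding polytope for the matchings with exactly $\ell$ edges.

**Theorem 9.** *Let $\ell\ge1$ be fixed.*

*(i) $\operatorname{xc}(\mathcal{PATH}_{\ell,n})$ is $O(n^2)$ for $\ell\le4$ and $\Theta(n^2\log n)$ for $\ell\ge5$.*

*(ii) $\operatorname{xc}(\mathcal{MATCH}_{\ell,n})=\Theta(n^2)$.*

*Proof.* (i) For $\ell\le2$ there are fewer than $n$ paths. For $\ell\ge3$, the polytope is a linear image of $\mathcal{QAP}_{H,n-2}$, where $H$ is the path on the $\ell-1$ inner positions. So the upper bounds follow from Theorem 8 (i).

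Let $\ell\ge5$ and $N=\lfloor(n-\ell)/3\rfloor$. Fix a path with $\ell-5$ edges from $s$ to a node $s'$, avoiding $t$. Choose disjoint sets $L,L_b,L_c$ of $N$ further nodes each. Consider the face that allows only the edges of the fixed path and the edges between

$$s'\text{ and }L,\qquad L\text{ and }L_b,\qquad L_b\text{ and }L_c,\qquad L_c\text{ and }L,\qquad L\text{ and }t.$$

A path in this face ends with $s',v_1,v_2,v_3,v_4,t$. Here $v_1$ and $v_4$ are distinct nodes of $L$. The nodes $v_2$ and $v_3$ lie in $L_b\cup L_c$ and are adjacent, so one lies in each set. Thus $v_1,\dots,v_4$, read in the appropriate direction, is an assignment of the path $\Gamma_1=(a,b,c,d)$, and every assignment occurs. Projecting onto the edges within $L\cup L_b\cup L_c$ gives the $y$-variables of $P_{1,N}$, which determine its $x$-variables. Theorem 5 (i) yields the lower bound.

(ii) The polytope is a linear image of $\mathcal{QAP}_{H,n}$, where $H$ consists of $\ell$ disjoint edges. So Theorem 8 (i) gives the upper bound. Fixing $\ell-1$ edges yields a face that is a simplex with $\binom{n-2\ell+2}{2}$ vertices. □

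## 7 Conclusion

For a fixed flow graph, exploiting sparsity reduces the size of an exact linear model from $\Theta(n^m)$ to $n^{w+1}$, up to a factor between a constant and $\log n$. That factor is the price of injectivity, and both extremes occur for every $w\ge1$. Our estimates are asymptotic in $n$, and we have not tried to optimize their dependence on $H$.

The classification is not complete for arbitrary flow graphs. Neither Theorem 3 (ii) nor Theorem 5 (ii) applies to a cycle on at least five objects, or to a triangle with a pendant object at each corner. For these graphs we have proved only the bounds $\Omega(n^3)$ and $O(n^3\log n)$. It would be interesting to know whether the price of injectivity is always of order $1$ or $\log n$, or whether some flow graph has an intermediate one, such as $\log\log n$.
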